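# The Sample Complexity of Simulating Local Graph Exploration, and Application to Testing Digraphs of Unbounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Sen and Yang (ITCS 2025) showed that testing whether a distribution is induced by a multiset of size $m$ takes $\Theta(m/\log m)$ samples. We show that this rate governs a whole model of computation.

Consider any algorithm that explores a simple $m$-edge graph with $q\le c\log m$ queries, where $c>0$ is an absolute constant. It may ask for random vertices, random edges and random neighbors (with or without replacement), but it makes no degree or pair queries. We prove that, given $m$, its acceptance probability can be estimated to any fixed accuracy from $O(qm/\log m)$ independent random edges, with no assumption on the degrees. For small constant accuracy, this is optimal for every $q$ in this range above an absolute constant.

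We then study digraphs of bounded out-degree and *arbitrary* in-degree. Suppose a property is testable with constantly many queries when incoming edges can be sampled or listed one by one. We prove that it is testable with $O(n/\log n)$ queries to outgoing edges alone, after an arbitrarily small constant increase of the proximity parameter. This is optimal, already for strong connectivity. The earlier transformation of Czumaj, Peng and Sohler (STOC 2016) requires bounded in-degree.

**Keywords and phrases** Property testing, Edge sampling, Directed graphs, Grained distributions, Moment matching

## 1 Introduction

Sampling from a multiset of size $m$ yields an *$m$-grained* distribution, one whose probabilities are multiples of $1/m$. Several basic questions about such data have sample complexity $\Theta(m/\log m)$ at small constant accuracy. Examples are counting the distinct elements [21, 23, 24] and testing grainedness itself [3]. These questions would be easy given an *index* that lists the other copies of a sampled element. For instance, an index lets us estimate the number of distinct elements within $\varepsilon m$ using a number of lookups independent of $m$. In this sense $m/\log m$ is the price of having no index.

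A multiset is a very special kind of data. If we join each item to its value, we get a disjoint union of stars. In a general graph, one lookup leads to another, and an algorithm can adaptively follow a chain of them through vertices of very different degrees. We ask:

*Can every algorithm that makes few index lookups be simulated from a vanishing fraction of the data? If so, what fraction is needed?*

### Simulating exploration from random edges

▶ **Definition 1.1.** A *$q$-query explorer* is a randomized algorithm $A$ that, on every simple graph with vertex set $[n]$, makes at most $q$ adaptive queries and then accepts or rejects. The queries are:

- $\mathsf{Vertex}()$, which returns a uniformly random vertex;
- $\mathsf{Edge}()$, which returns a uniformly random edge;
- $\mathsf{Nbr}(v,X)$, which returns a uniformly random edge at $v$ outside $X$. Here $v$ has appeared in an earlier answer, and $X$ is a set of edges returned earlier.

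A query with no possible answer returns $\bot$. We write $\alpha_A(G)$ for the acceptance probability on $G$.

Taking $X=\emptyset$ gives the random neighbor model [7, 9]. Other choices of $X$ let the algorithm scan an adjacency list and detect its end. The explorer may use the names of the vertices it sees.

▶ **Theorem 1.2.** *There is an absolute constant $C$ such that the following holds whenever $\varepsilon\in(0,1/2)$ and $C(q+\log\frac1\varepsilon)\le\log m$. For every $q$-query explorer $A$ there is an algorithm that, given $m$ and*
$$C\Big(q+\log\frac1\varepsilon\Big)\frac{m}{\log m}$$
*independent uniformly random edges of a simple $m$-edge graph $G$ on $[n]$, estimates $\alpha_A(G)$ within $\pm\varepsilon$ with probability at least $9/10$.*

The algorithm uses $A$ as a black box. Both the rate $m/\log m$ and the linear dependence on $q$ are optimal.

▶ **Theorem 1.3.** *There are absolute constants $\varepsilon_0>0$ and $q_0$ such that the following holds for all large $m$ and all $q_0\le q\le\log m$. For some $q$-query explorer $A$, estimating $\alpha_A(G)$ within $\pm\varepsilon_0$ with probability $2/3$ requires $\Omega(qm/\log m)$ random edges, even when $G$ is a forest with exactly $m$ edges.*

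▶ **Corollary 1.4.** *Let $m$ be known and sufficiently large. Every property that an explorer can test with $O(1)$ queries can be tested, with two-sided error, from $O(m/\log m)$ random edges. For fixed $\varepsilon$, the number of connected components of any simple graph can be estimated within $\pm\varepsilon n$ from $O(m/(\varepsilon^2\log m))$ random edges. For small constant $\varepsilon$, this last task requires $\Omega(m/\log m)$ edges.*

Exact degree queries and pair queries cannot be added to Theorem 1.2. In a union of two large stars, they would reveal the parity of a center's degree, or whether the centers are adjacent. Either can be changed by moving one edge, so deciding it takes $\Omega(m)$ samples.

### Testing digraphs without incoming edges

A web page lists its outgoing links but not its incoming ones. Bender and Ron [1] accordingly distinguished *bidirectional* testers of digraphs from *unidirectional* testers, which see only outgoing edges. Czumaj, Peng and Sohler [8] proved that if both in-degrees and out-degrees are bounded, then constant-query bidirectional testability implies unidirectional testability with $n^{1-\Omega(1)}$ queries.

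Link graphs, however, typically have vertices of very large in-degree. When only the out-degree is bounded, a polynomial saving is impossible (see [21] and the discussion in [19]). To our knowledge, no general $o(n)$ bound was known in this setting. We determine the worst-case complexity.

Our bidirectional testers may sample incoming edges with or without replacement. In particular, they may read an in-list sequentially. They may not ask for an exact in-degree or jump to a given position of an in-list (see Definition 1.7).

▶ **Theorem 1.5.** *Fix integers $d,q\ge1$ and reals $0<\varepsilon<\varepsilon'$. Let $\Pi$ be a property of digraphs of out-degree at most $d$ that has a $q$-query bidirectional $\varepsilon$-tester. Then, for all sufficiently large $n$, $\Pi$ has a unidirectional $\varepsilon'$-tester with two-sided error that makes $O_{d,q}(n/\log n)$ queries.*

▶ **Theorem 1.6.** *Fix $d\ge2$ and a constant $\varepsilon>0$ that is sufficiently small in terms of $d$. The unidirectional query complexity of $\varepsilon$-testing strong connectivity of digraphs of out-degree at most $d$ is $\Theta(n/\log n)$.*

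Theorem 1.5 concerns query complexity only. Its tester does not run in polynomial time.

### 1.1 Overview of our techniques

**The simulation.** Keep each edge of $G$ with probability $t$, and let $F(t)$ be the probability that $A$ accepts the resulting graph. We want $F(1)$, and a sample of rate $p$ lets us run $A$ at every rate $t\le p$.

Each query of $A$ can be implemented by scanning a list until a kept edge is found. So $A$ is a random decision tree that may be very deep but receives at most $q$ positive answers. This alone bounds $F$ on a complex domain, independently of the graph. We can therefore extrapolate from $t\le p$ to $t=1$ while amplifying errors by only $e^{O(q/p)}$. Moreover, no single edge is likely to be returned, so one sample determines $F(t)$ up to error $m^{-\Omega(1)}$. These two facts give $p=O(q/\log m)$.

**The lower bound.** As in [3], we need *integer-valued* random variables with many matching moments. At rate $p$, ours can be distinguished with advantage only $2^{-\Omega(1/p)}$. We attach $\Theta(q)$ stars with such sizes to a common center, and hide a bit in the parity of their types. The advantage drops to $2^{-\Omega(q/p)}$, yet an explorer can read the bit with $q$ queries.

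**Digraphs.** Here a single edge *can* matter. A constant fraction of the vertices may lead to one vertex with only two incoming edges, and the bidirectional tester may follow the second edge backwards. No small sample finds that edge.

We therefore try every possible guess for the influential part of the graph. A wrong guess describes a graph close to the input, so it cannot make the bidirectional tester accept a far input. A union bound over the guesses requires all remaining edges to be much less influential than the guessed ones. We create this gap by stopping any run that is about to use an edge of intermediate influence. A preliminary sample locates the heads of these edges, and at one of constantly many scales, stopping is rare.

### 1.2 Related work

Valiant and Valiant [23] showed that the histogram of a distribution can be learned with a logarithmic saving in samples. For multisets, Raskhodnikova, Ron, Shpilka and Smith [21] used integer moment matching to prove nearly linear lower bounds. Wu and Yang [24] obtained tight bounds for distinct elements, and Canonne, Sen and Yang [3] did so for grainedness. These works concern one layer of frequencies, which corresponds to star forests.

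Transformations from queries to samples are known for testers of strings over small alphabets [10, 11], and for bounded-degree digraphs [8], where Peng and Wang [18] proved a corresponding separation. Random-order streaming simulations [7] save memory but read all edges. Particular graph parameters have been studied under edge sampling [15] and vertex sampling [16]. For strong connectivity with both degrees bounded, Bender and Ron [1] proved an $\Omega(\sqrt n)$ unidirectional lower bound, and Goldreich [12] and Hellweg and Sohler [13] gave testers with $n^{1-\Omega(1)}$ queries.

Several of our ingredients have precedents. Degrading data further and extrapolating back is the SIMEX method of Cook and Stefanski [6]. Passing from a disk to a half-plane in order to invert erasures comes from lossy population recovery [17, 20]. Our contribution is to apply this to arbitrary adaptive algorithms, using a single sample of one graph. The nodes in Section 3 play the role of the rounded Chebyshev roots of [3]. We take them to be squares, as in [14, 22]. Applying McDiarmid's inequality through a Lipschitz extension follows [5].

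### 1.3 Preliminaries

Logarithms are natural unless a base is shown. A *$t$-sample* of a finite set contains each element independently with probability $t$. For $t\le p$, a $p$-sample can be *thinned* to a $t$-sample by keeping each element with probability $t/p$.

▶ **Definition 1.7** (Testing digraphs)**.** Digraphs have vertex set $[n]$, no loops, no repeated edges, and out-degree at most $d$. Such a digraph is *$\varepsilon$-far* from $\Pi$ if it differs in more than $\varepsilon dn$ edges from every member of $\Pi$. An *$\varepsilon$-tester* accepts members of $\Pi$ and rejects $\varepsilon$-far digraphs, each with probability at least $2/3$.

- For a *unidirectional* tester, each vertex $u$ has slots $(u,1),\dots,(u,d)$, each of which is empty or holds one outgoing edge. A query reads one slot.
- A *$q$-query bidirectional* tester uses $\mathsf{Vertex}()$ and, for vertices $v$ already seen, two more queries. $\mathsf{Out}(v)$ returns the set of edges leaving $v$. $\mathsf{In}(v,X)$, where $|X|\le q$, returns a uniformly random edge entering $v$ outside $X$, or $\bot$ if there is none.

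▶ **Fact 1.8** (see [2])**.** *Let $T$ be a $t$-sample of a finite set, and let $g$ be a real function of $T$.*

1. *(Efron–Stein)* $\operatorname{Var}g(T)\le\mathbb E\sum_{e\in T}(g(T)-g(T\setminus\{e\}))^2$.
2. *(McDiarmid) If adding or removing $e$ always changes $g$ by at most $b_e$, then each of the events $g\ge\mathbb Eg+s$ and $g\le\mathbb Eg-s$ has probability at most $\exp(-2s^2/\sum_eb_e^2)$.*

▶ **Fact 1.9** (see [3, Fact 1.10])**.** *If a polynomial $P$ of degree $D$ has distinct roots, then $\sum_{x:P(x)=0}x^i/P'(x)=0$ for $0\le i\le D-2$.*

**Organization.** Sections 2 and 3 prove Theorems 1.2 and 1.3, together with Corollary 1.4. Section 4 proves the results on digraphs. Section 5 lists open problems.

## 2 An $O(qm/\log m)$ upper bound (Proof of Theorem 1.2)

### 2.1 Extrapolating in the sampling rate

Let $E$ be a finite set. Consider decision trees that ask questions "is $e\in T$?", never repeat a question, output $0$ or $1$, and receive at most $q$ answers "yes" on each path. A convex combination $g:2^E\to[0,1]$ of such trees is called a *$q$-hit function*. Let $F_g(t)$ be the expectation of $g$ on a $t$-sample of $E$.

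▶ **Lemma 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. For $q\ge1$ and $\eta,p\in(0,1/2]$, there are $k=O((q+\log\frac1\eta)/p)$ rates $t_1,\dots,t_k\in[p/3,p]$ and reals $\gamma_1,\dots,\gamma_k$ such that*
$$\sum_j|\gamma_j|\le\exp\Big(\frac{C_0(q+\log\frac1\eta)}{p}\Big)\qquad\text{and}\qquad\Big|g(E)-\sum_j\gamma_jF_g(t_j)\Big|\le\eta$$
*for every finite set $E$ and every $q$-hit function $g$ on $E$.*

**Proof.** A leaf with $i$ positive and $N$ negative answers is reached with probability $t^i(1-t)^N$. A leaf is determined by its sequence of answers, so a tree has at most $\binom{N+i}{i}$ such leaves. Hence $F=F_g$ is a polynomial, and for complex $t$ with $|1-t|<1$,
$$|F(t)|\le\sum_{i=0}^q|t|^i\sum_{N\ge0}\binom{N+i}{i}|1-t|^N=\sum_{i=0}^q\frac{|t|^i}{(1-|1-t|)^{i+1}}.$$
Let $t=1/w$ with $\operatorname{Re}w\ge3/4$. Then
$$1-|1-t|^2=|t|^2(2\operatorname{Re}w-1)\ge|t|^2/2,$$
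so $1-|1-t|\ge|t|^2/4$. Since $4|w|\ge3$,
$$|F(1/w)|\le\sum_{i=0}^q4^{i+1}|w|^{i+2}\le6\cdot4^q|w|^{q+2}.$$
Thus the rational function
$$H(u)=(u+\tfrac34)^{-(q+2)}F\big(1/(u+\tfrac34)\big)$$
is analytic and bounded by $H_0=6\cdot4^q$ on $\operatorname{Re}u\ge0$. Also $H(1/4)=F(1)=g(E)$.

Set
$$k=\Big\lceil\frac4p\log\frac{H_0}{\eta}\Big\rceil,\qquad u_j=\frac{1+j/k}{p},\qquad t_j=\frac1{u_j+3/4},\qquad\beta(u)=\prod_{j=1}^k\frac{u_j-u}{u_j+u}.$$
Then $t_j\in[p/3,p]$, and $|\beta|=1$ on the imaginary axis. The function
$$\frac{H(u)}{2\beta(u)(u^2-1/16)}$$
is $O(|u|^{-2})$ at infinity. Its only possible poles in the right half-plane are simple poles at $1/4,u_1,\dots,u_k$. Integrating along the imaginary axis, the residue theorem gives
$$\bigg|\frac{H(1/4)}{\beta(1/4)}+\sum_j\frac{H(u_j)}{2\beta'(u_j)(u_j^2-1/16)}\bigg|\le\frac1{2\pi}\int_{\mathbb R}\frac{H_0\,dy}{2(y^2+1/16)}=H_0.$$
Since $H(u_j)=t_j^{q+2}F(t_j)$, the coefficients
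$$\gamma_j=-\frac{\beta(1/4)\,t_j^{q+2}}{2\beta'(u_j)(u_j^2-1/16)}$$
give error at most $H_0\beta(1/4)$. The inequality $\frac{1-x}{1+x}\le e^{-2x}$, applied with $x=1/(4u_j)\ge p/8$, yields $0<\beta(1/4)\le e^{-kp/4}\le\eta/H_0$.

To bound the coefficients, note that
$$\frac1{|\beta'(u_j)|}=2u_j\prod_{i\ne j}\frac{u_i+u_j}{|u_i-u_j|}\le\frac{2u_j(4k)^{k-1}}{(j-1)!\,(k-j)!}.$$
As $u_j\ge2$, we have $u_j\le u_j^2-1/16$. Summing over $j$ gives $\sum_j|\gamma_j|\le(8k)^{k-1}/(k-1)!\le(8e)^k$. ◀

### 2.2 Concentration on a single sample

Fix $G=([n],E)$ with $|E|=m$ and a $q$-query explorer $A$. For $T\subseteq E$, let $g(T)$ be the probability that $A$ accepts $([n],T)$.

▶ **Lemma 2.2.** *The function $g$ is a $q$-hit function. If $T$ is a $t$-sample of $E$ with $t\ge2/\sqrt m$, then $\operatorname{Var}g(T)\le20^q/\sqrt m$.*

**Proof.** To answer an $\mathsf{Edge}$ or $\mathsf{Nbr}$ query, list the eligible edges of $G$ in a fresh uniformly random order, and return the first one that lies in $T$. This has the correct distribution. Once all orders and all other random choices are fixed, the run is a decision tree, in which answers already known are not requested again. Each query causes at most one new "yes". This proves the first assertion.

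Fix $T\neq\emptyset$, and let $\rho(e)$ be the probability that the run on $T$ returns $e$. With the same random choices, the runs on $T$ and $T\setminus\{e\}$ coincide unless the former returns $e$. Thus
$$|g(T)-g(T\setminus\{e\})|\le\rho(e),\qquad\sum_{e\in T}\rho(e)\le q.\tag{1}$$

Let $\rho_i$ be the maximum, over $e\in T$, of the probability that $e$ is returned within $i$ queries. Let $d_v$ be the degree of $v$ in $T$. After $i$ queries, let $Y_v$ be the number of distinct edges at $v$ returned so far, and let $I_v$ indicate that a $\mathsf{Vertex}$ query has returned $v$. Then $\mathbb EY_v\le d_v\rho_i$ and $\mathbb EI_v\le q/n$.

Suppose $e$ has not yet been returned, and let $v$ be an endpoint of $e$. Then $Y_v\le d_v-1$, and $v$ can be queried only if $Y_v+I_v\ge1$. A query at $v$ therefore returns $e$ with probability at most
$$\frac1{d_v-Y_v}\le\frac{Y_v+1}{d_v}\le\frac{2Y_v+I_v}{d_v}.$$
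Accounting for both endpoints and for $\mathsf{Edge}$ queries, we get
$$\rho_{i+1}\le5\rho_i+\frac1{|T|}+\frac{2q}n,\qquad\text{and hence}\qquad\rho_q\le5^q\Big(\frac1{|T|}+\frac qn\Big).$$

For a $t$-sample, $\mathbb E[\mathbf 1_{T\ne\emptyset}/|T|]\le\mathbb E[2/(1+|T|)]\le2/(tm)\le1/\sqrt m$. Also $n\ge\sqrt m$, because $G$ is simple. By (1) and Fact 1.8, the variance is at most $q(q+1)5^q/\sqrt m\le20^q/\sqrt m$. ◀

**Proof of Theorem 1.2.** Let $h=q+\log(1/\varepsilon)$ and $p=16C_0h/\log m$. If $C$ is large enough, then $p\le1/2$ and $m$ exceeds any required constant. Lemma 2.1 with $\eta=\varepsilon/2$ gives coefficients with $\sum_j|\gamma_j|\le m^{1/8}$.

Draw a Poisson number of random edges, with mean $m\log\frac1{1-p}\le2pm$. Give up if this number exceeds $4pm$, which has probability at most $1/20$. The distinct edges drawn form a $p$-sample of $E$. For each $j$, thin it to a $t_j$-sample $T_j$, and let $\hat g_j$ be the fraction of accepting runs among $\lceil\sqrt m\rceil$ runs of $A$ on $([n],T_j)$. Output $\sum_j\gamma_j\hat g_j$.

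Each $\hat g_j$ has mean $F_g(t_j)$. By Lemma 2.2, its variance is at most $(20^q+1)/\sqrt m\le25^q/\sqrt m$. Therefore
$$\mathbb E\Big|\sum_j\gamma_j\big(\hat g_j-F_g(t_j)\big)\Big|\le5^qm^{-1/8}\le\frac{\varepsilon}{40},$$
where the last step uses $Ch\le\log m$. By Markov's inequality, this error exceeds $\varepsilon/2$ with probability at most $1/20$. The extrapolation error is at most $\varepsilon/2$, and $g(E)=\alpha_A(G)$. ◀

## 3 An $\Omega(qm/\log m)$ lower bound (Proof of Theorem 1.3)

### 3.1 Construction of the hard frequencies

▶ **Lemma 3.1.** *There is an absolute integer constant $\mu\ge1$ such that, for every $k\ge2$, there are random variables $U,V$ with disjoint supports in $\{0,\dots,k^2\}$ satisfying:*

1. *$U\ge1$ always, and $\Pr[V=0]\ge1/\mu$;*
2. *$\mathbb EU=\mathbb EV\le\mu$ and $\mathbb EU^2=\mathbb EV^2\le\mu k$;*
3. *if $pk\le1/(4e)$, then the laws of $\mathrm{Bin}(U,p)$ and $\mathrm{Bin}(V,p)$ are within $2^{-k}$ in $\ell_1$ distance.*

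**Proof.** Let $Q(x)=\prod_{j=0}^k(x-j^2)$ and $P(x)=(x-2)(x-3)Q(x)$. Give each root $x$ of $P$ the weight $\omega_x=P'(0)/P'(x)$, so that $\omega_0=1$. By Fact 1.9, the positive and negative parts of $\omega$ have the same total mass, which is at least $1$. Normalize them to obtain the laws of $V$ and $U$, respectively. By Fact 1.9 again, the first $k$ moments of $U$ and $V$ agree.

For $1\le j\le k$,
$$|Q'(j^2)|=\tfrac12(k-j)!\,(k+j)!\ge\tfrac12(k!)^2=\tfrac12|Q'(0)|,$$
and so $|\omega_{j^2}|\le12/|(j^2-2)(j^2-3)|\le96/j^4$. For $x\in\{2,3\}$, we have $|\omega_x|=6/(x\prod_{j=1}^k|1-x/j^2|)=O(1)$, since the infinite product converges to a nonzero limit. Thus $\sum_x|\omega_x|(1+x)=O(1)$ and $\sum_x|\omega_x|x^2=O(k)$. This proves items 1 and 2.

The generating function of $\mathrm{Bin}(U,p)$ is $\sum_l\mathbb E\binom Ul\,p^l(z-1)^l$, and likewise for $V$. The terms with $l\le k$ agree, and the coefficients of $(z-1)^l$ have $\ell_1$ norm $2^l$. So the distance in item 3 is at most
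$$\sum_{l>k}(2p)^l\binom{k^2}{l}\le\sum_{l>k}(2epk)^l\le2^{-k}.\qquad◀$$

For $b\in\{0,1\}$, we define a distribution $\mathcal D_b$ over assignments of $M$ labelled *balls* to *bins*. There are $N$ groups of $r$ bins each, and one *spare* bin.

Independently for each group $i$, choose $\sigma\in\{0,1\}^r$ uniformly among the vectors of parity $b$. Then draw $X_{i1},\dots,X_{ir}$ independently, where $X_{ij}$ is distributed as $U$ if $\sigma_j=1$ and as $V$ otherwise. Condition on the event that $S=\sum_{i,j}X_{ij}$ is at most $M$. Assign the balls uniformly at random, subject to bin $(i,j)$ receiving $X_{ij}$ balls and the spare bin receiving the rest.

A *$p$-observation* reveals a $p$-sample of the balls, together with their bins.

▶ **Lemma 3.2.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose that*
$$M\ge2\mu Nr,\qquad 2\le k\le c_0M,\qquad pk\le c_0,\qquad N\le c_02^{kr}.$$
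*Then the event $S\le M$ has probability at least $0.99$, and the $p$-observations under $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $1/10$.*

**Proof.** Given the number of sampled balls in each bin, their labels are uniformly distributed. So it suffices to compare these numbers. We first work without the conditioning, and let the spare bin have size $\max(M-S,0)$.

The mean of $S$ is at most $M/2$ and does not depend on the vectors $\sigma$. Hence $\operatorname{Var}S=O(kM)$ and $\Pr[S>3M/4]=O(k/M)$.

Binomial laws are unimodal, so for $p\le1/2$,
$$\mathsf d_{\mathsf{TV}}\big(\mathrm{Bin}(a,p),\mathrm{Bin}(a+1,p)\big)=p\max_i\Pr[\mathrm{Bin}(a,p)=i]=O\big(\sqrt{p/a}\big).$$
Replace the count of the spare bin by an independent $\mathrm{Bin}(M-\lfloor\mathbb ES\rfloor,p)$, whose law does not depend on $b$. This changes the joint law by at most
$$O\big(\sqrt{p/M}\big)\cdot\mathbb E\big|S-\lfloor\mathbb ES\rfloor\big|+O(k/M)=O\big(\sqrt{pk}+k/M\big).$$

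Let $\nu_U,\nu_V$ be the two laws in item 3 of Lemma 3.1. For a single group, the difference between the laws of its counts for $b=0$ and $b=1$ is $2^{1-r}(\nu_V-\nu_U)^{\otimes r}$. Their total variation distance is thus at most $2^{-kr}$, and all groups together contribute at most $N2^{-kr}$.

Conditioning on $S\le M$ adds $O(k/M)$. The total is below $1/10$ if $c_0$ is small enough. ◀

### 3.2 Putting it together

**Proof of Theorem 1.3.** Let $q_0=410\mu$, and set
$$r=\Big\lfloor\frac q{205\mu}\Big\rfloor,\quad N=\Big\lfloor\frac m{(2+2\mu)r}\Big\rfloor,\quad M=m-2Nr,\quad k=\Big\lceil\frac{2\log_2m}r\Big\rceil,\quad p=\frac{c_0}k.$$
Then $r\ge2$ and $p=\Theta(q/\log m)$. Lemma 3.2 applies for large $m$.

Build a forest from an assignment as follows. Balls and bins are vertices, and each ball is joined to its bin. Each group has a *center*, joined to its $r$ bins. Each bin other than the spare has one additional private leaf. There are exactly $m$ edges, and bin $(i,j)$ has degree $X_{ij}+2$.

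The explorer picks a random endpoint $x$ of a random edge. It lists the neighbors of $x$ and then their neighbors, rejecting if this would exceed $q$ queries. It accepts if both of the following hold:

- $x$ has exactly $r$ neighbors, all of degree at least $2$;
- an odd number of these neighbors have degree in $2+\operatorname{supp}(U)$.

Only centers satisfy the first condition. Since $U$ and $V$ have disjoint supports, $\alpha_A=0$ for every forest arising from $\mathcal D_0$.

Starting at the center of group $i$, the explorer needs at most $5r+\sum_jX_{ij}$ queries. This is at most $q$ if $\sum_jX_{ij}\le200\mu r$. Two applications of Markov's inequality show that at least half of the groups satisfy this bound, with probability at least $0.98$ under $\mathcal D_1$. Each center is picked with probability $r/(2m)$. So in that case
$$\alpha_A\ge\frac{Nr}{4m}\ge\frac1{16(1+\mu)}=:3\varepsilon_0.$$

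A $p$-sample of the edges has size at least $pm/2$ with probability $1-o(1)$, and is uniform given its size. It can then simulate $\lfloor pm/2\rfloor$ independent random edges: draw independent indices from $[m]$, and map distinct indices to distinct, randomly chosen sampled edges. An estimator using at most $pm/2$ edges would therefore recover $b$ from a $p$-observation with probability at least $0.6$, for each $b$. This contradicts Lemma 3.2. ◀

**Proof of Corollary 1.4.** For the first assertion, estimate the tester's acceptance probability within $1/10$.

For connected components, we use the estimator of [4]. Search from a random vertex, and reject once more than $2/\varepsilon$ vertices have been found. If the component is exhausted first and has $s$ vertices, accept with probability $1/s$. This takes $O(1/\varepsilon^2)$ queries, and $n\alpha_A$ is within $\varepsilon n/2$ of the number of components. Now apply Theorem 1.2.

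For the lower bound, use Lemma 3.2 with $r=1$, $N=\lfloor M/(2\mu)\rfloor$, $k=\lceil2\log_2M\rceil$ and $p=c_0/k$. Place the balls on a cycle and join each to its bin, so that $m,n=\Theta(M)$. Under $\mathcal D_1$ there are at most two components. Under $\mathcal D_0$, with probability $1-o(1)$, at least $N/(2\mu)$ bins are isolated. Conclude as above. ◀

## 4 Testing digraphs of unbounded in-degree

Let $A$ be the bidirectional tester of Theorem 1.5, and let $G$ be the input. In this section $d$ and $q$ are constants and $n$ is sufficiently large.

### 4.1 Walks and patches

Add a *root* $o$ to every digraph, and give each $u\in[n]$ an extra slot $(u,0)$ holding the edge $(u,o)$. These edges are not reported by $\mathsf{Out}$ and are never followed forwards. A $\mathsf{Vertex}$ query now becomes $\mathsf{In}(o,\emptyset)$. Let $\mathcal S=[n]\times\{0,\dots,d\}$ be the set of slots.

An *index* of a digraph $H$ is a subset $I$ of its edges. Let $\deg_I(v)$ be the number of edges of $I$ entering $v$. To *run $A$ on $(H,I)$*, answer $\mathsf{Out}$ queries from $H$ and $\mathsf{In}$ queries from $I$.

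An *$I$-walk* starts at $o$ and takes at most $q$ steps, of two kinds.

- A *forward* step follows an edge of $H$ and has weight $1$.
- A *backward* step goes from $v$ to $u$ along an edge $(u,v)\in I$ and has weight $1/\deg_I(v)$.

The weight of a walk is the product of the weights of its steps. Let $W_I(v)$ be the total weight of the $I$-walks ending at $v$. The *load* of $v$ is
$$\ell_I(v)=\frac{W_I(v)}{1+\deg_I(v)}.$$
When $I$ contains all edges, we write $H$ in place of $I$. Set $\Lambda=(d+2)^q$ and $\kappa=(2q+2)^q$. The steps available at any vertex have total weight at most $d+1$. So all walks of at most $q$ steps from any fixed vertex have total weight at most $\Lambda$.

A run *traces* a walk if some subsequence of its queries reveals the steps of the walk in order, forward steps by $\mathsf{Out}$ and backward steps by $\mathsf{In}$. Every vertex seen is the end of a traced walk. Every edge returned by $\mathsf{In}$ is the last step of a traced walk.

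▶ **Lemma 4.1.** *Let $\rho\ge1$, and suppose that $\deg_H(v)\le\rho\deg_I(v)$ whenever $\deg_I(v)\ge1$. Then a run on $(H,I)$ traces any given $H$-walk with probability at most $\kappa\rho^q$ times its weight.*

**Proof.** A query $\mathsf{In}(v,X)$ returns a given edge of $I$ with probability at most
$$\frac1{\max(1,\deg_I(v)-q)}\le\frac{q+1}{\deg_I(v)}\le\frac{(q+1)\rho}{\deg_H(v)}.$$
Multiply over the backward steps, and sum over the at most $2^q$ subsequences of queries. ◀

Let $J=100\kappa\Lambda$, and define the *scales*
$$B_a=n^{(50q)^{a-J-1}},\qquad a=1,\dots,J.$$
Thus $B_{a+1}=B_a^{50q}$, and each scale lies between $n^{\Omega(1)}$ and $n^{1/50}$. In particular, any fixed positive power of a scale exceeds any fixed power of $\log n$.

▶ **Definition 4.2.** A *patch* $\pi$ of scale $B$ consists of two sets $K,R\subseteq[n]$ of size at most $B$, together with valid new contents for slots $1,\dots,d$ of each vertex of $R$. To obtain $G^\pi$ from $G$, write these contents, and empty every slot that points into $K$ and belongs to a vertex outside $R$.

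An edge of $G^\pi$ is *free* if its head is not in $K$. For $T\subseteq\mathcal S$, the index $I_\pi(T)$ consists of the non-free edges and of the free edges whose slots lie in $T$.

The patch itself lists all non-free edges. There are at most $(n+1)^{(d+2)B}\le e^{B^2}$ patches of scale $B$.

### 4.2 The tester

Apply Lemma 2.1 with $\eta=1/20$ and $p=C'/\log n$. Choose $C'=C'(d,q)\ge3$ large enough that $\sum_j|\gamma_j|\le\sqrt{B_1}$. The number of rates is $k=O(\log n)$.

Let $T_0$ and $T_*$ be independent $p$-samples of $\mathcal S$. For $1\le j\le k$, thin $T_*$ to a $t_j$-sample $T_j$. For a patch $\pi$ of scale $B$, set $\theta=B^{-20q}$ and
$$Z_\pi=\{v\notin K:\ \ell_{I_\pi(T_0)}(v)\ge\theta\},$$
where loads are computed in $G^\pi$.

Let $A_\pi$ behave as $A$, except that it rejects instead of making an $\mathsf{In}$ query at a vertex of $Z_\pi$. Let $g_\pi(T)$ be the acceptance probability of $A_\pi$ on $(G^\pi,I_\pi(T))$. Finally, for $T\subseteq\mathcal S$, let $\deg_T(v)$ be the number of edges of $G$ entering $v$ whose slots lie in $T$.

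**Algorithm 1** (Unidirectional tester).

1. Draw the sets above. Reject if $|T_0\cup T_*|>4p|\mathcal S|$.
2. Read all slots of every vertex reachable in at most $q$ forward steps from the owner of a slot in $T_0\cup T_*$.
3. Call a patch $\pi$ of scale $B$ *admissible* if
   - (a) $\sum_{v\in K}\deg_{T_0}(v)\le B$, and
   - (b) every vertex reachable in $G^\pi$ in at most $q$ forward steps from the tail of an edge of $I_\pi(T_0\cup T_*)$ has been read or lies in $R$.
4. Accept if and only if some admissible patch, of any scale, has $\sum_j\gamma_jg_\pi(T_j)>1/2$.

Step 1 rejects with probability $o(1)$. Step 2 makes $O_{d,q}(n/\log n)$ queries, and no other step makes any. Indeed, the patch and the slots read determine $I_\pi(T)$ for every $T\subseteq T_0\cup T_*$. Condition (b) can be checked by a search that stops at the first unknown vertex. When (b) holds, the same information determines $Z_\pi$ and every $g_\pi(T_j)$.

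### 4.3 Analysis (Proof of Theorem 1.5)

Let $L=\log^3n$. Call $T\subseteq\mathcal S$ *regular* if
$$1+\deg_G(v)\le L(1+\deg_T(v))\qquad\text{for all }v\in[n]\cup\{o\}.$$
Supersets of regular sets are regular. By a Chernoff bound, a $t$-sample with $t\ge1/\log n$ is regular with probability at least $1-1/n$. So $T_0,\dots,T_k$ are all regular with probability $1-o(1)$.

We first show that $Z_\pi$ contains the heads of all influential free edges. Fix $\pi$, and let $\theta_i=\theta B^{4(i+1)}$. By induction on $i$, we define *tame* $G^\pi$-walks, weights $w_i$, and sets $Z_\pi^i$.

- A walk of length $i$ is tame if, for every $j<i$, its $(j+1)$st step is not a backward step from a vertex of $Z_\pi^j$.
- $w_i(v)$ is the total weight of the tame walks of length $i$ ending at $v$.
- $Z_\pi^i=\{v\notin K:\ w_i(v)>\theta_i(1+\deg_{G^\pi}(v))\}$.

These objects do not depend on the samples. If $x\notin K\cup Z_\pi^j$ has an incoming edge, then $w_j(x)/\deg_{G^\pi}(x)\le2\theta_j$. Hence, for every free edge $e$,
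$$\text{the tame walks of length }j+1\text{ that end with a backward step along }e\text{ have total weight at most }2\theta_j.\tag{2}$$

▷ **Claim 4.3.** With probability $1-o(1)$, we have $Z_\pi^i\subseteq Z_\pi$ for all patches $\pi$ and all $i<q$.

*Proof.* Fix $\pi$, $i$ and $v\in Z_\pi^i$, and let $w=w_i(v)>\theta_i$. Let $X$ be the total weight of the tame walks of length $i$ to $v$ whose backward steps all use edges of $I_\pi(T_0)$. Then $\mathbb EX\ge p^qw$.

Only the slots of free edges affect $X$. The slot of $e$ changes $X$ by at most the total weight $b_e$ of the tame walks of length $i$ to $v$ that use $e$ backwards. Clearly $\sum_eb_e\le qw$. Splitting each such walk just after its use of $e$ and applying (2) gives $b_e\le2q\Lambda\theta_i/B^4$. By McDiarmid's inequality,
$$\Pr[X<p^qw/2]\le\exp\Big(-\frac{p^{2q}wB^4}{4q^2\Lambda\theta_i}\Big)\le e^{-B^3}.$$

Passing to a smaller index can only increase the weight of a walk that survives. So outside this event,
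$$\ell_{I_\pi(T_0)}(v)\ge\frac{X}{1+\deg_{G^\pi}(v)}\ge\frac{p^q\theta_i}2\ge\theta,$$
and $v\in Z_\pi$. At each scale, take a union bound over the at most $q(n+1)e^{B^2}$ choices of $(\pi,i,v)$. ◁

▷ **Claim 4.4.** With probability $1-o(1)$, every patch satisfies $\big|\sum_j\gamma_jg_\pi(T_j)-g_\pi(\mathcal S)\big|\le1/10$.

*Proof.* Fix a set $T_0$ satisfying the conclusion of Claim 4.3, and fix $\pi$. Implement $\mathsf{In}$ queries by scanning in random order, as in Lemma 2.2. This shows that $g_\pi$ is a $q$-hit function on $\mathcal S$. It also shows that removing the slot of a free edge $e$ from $T$ changes $g_\pi(T)$ by at most the probability that an $\mathsf{In}$ query returns $e$ in the run with index $I_\pi(T)$. Other slots have no effect.

Let $T$ be regular and let $I=I_\pi(T)$. If $v\in K$, then $\deg_I(v)=\deg_{G^\pi}(v)$. Otherwise $\deg_{G^\pi}(v)\le\deg_G(v)+B$ and $\deg_T(v)\le\deg_I(v)+B$. So whenever $\deg_I(v)\ge1$,
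$$\deg_{G^\pi}(v)\le L(1+B+\deg_I(v))+B\le B^2\deg_I(v).$$

Let $c_e$ be the total weight of the tame walks that end with a backward step along $e$. Then $\sum_ec_e\le\Lambda$, and (2) gives $c_e\le2q\theta B^{4q}$ for free $e$. By the choice of $T_0$, every walk traced by $A_\pi$ is tame. Lemma 4.1 therefore shows that, for regular $T$, removing the slot of $e$ changes $g_\pi(T)$ by at most $b_e:=\kappa B^{2q}c_e$. Identify free edges with their slots, and put $b_e=0$ for all other slots. Then
$$\sum_eb_e^2\le2q\kappa^2\Lambda\,\theta B^{8q}\le B^{-11}.$$

Any two regular sets $T,T'$ are connected, through $T\cup T'$, by a path of regular sets that changes each slot of $T\triangle T'$ once. Hence $|g_\pi(T)-g_\pi(T')|\le\sum_{e\in T\triangle T'}b_e$. It follows that
$$\bar g(T)=\min\Big\{1,\ \min_{T'\text{ regular}}\Big(g_\pi(T')+\sum_{e\in T\triangle T'}b_e\Big)\Big\}$$
agrees with $g_\pi$ on regular sets, takes values in $[0,1]$, and has differences bounded by $b_e$ everywhere.

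Consequently $|\mathbb E\bar g(T_j)-F_{g_\pi}(t_j)|\le1/n$. By McDiarmid's inequality, $\bar g(T_j)$ is within $1/B$ of its mean except with probability $2e^{-2B^9}$. Take a union bound over all patches and all $j$, and intersect with the event that $T_1,\dots,T_k$ are regular. With probability $1-o(1)$,
$$|g_\pi(T_j)-F_{g_\pi}(t_j)|\le2/B_1\qquad\text{for all }\pi\text{ and }j.$$
By Lemma 2.1, the total error is then at most $1/20+2/\sqrt{B_1}\le1/10$. ◁

**Proof of Theorem 1.5.** With probability $1-o(1)$, Step 1 does not reject, $T_0$ is regular, and the conclusion of Claim 4.4 holds. We show that Algorithm 1 is correct in this case.

*Soundness.* Let $G$ be $\varepsilon'$-far from $\Pi$, and let $\pi$ be admissible. By (a) and regularity, at most $2LB$ edges of $G$ enter $K$. So $G^\pi$ differs from $G$ in at most $2LB+2dB=o(n)$ edges, and it is $\varepsilon$-far from $\Pi$. The index $I_\pi(\mathcal S)$ contains all edges of $G^\pi$, and $A_\pi$ accepts no more often than $A$. Thus $g_\pi(\mathcal S)\le1/3$, and the sum in Step 4 is at most $1/3+1/10<1/2$.

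*Completeness.* Let $G\in\Pi$. The $J$ bands
$$\{v:\ B_a^{-25q}\le\ell_G(v)<B_a^{-1/2}\},\qquad a=1,\dots,J,$$
are disjoint. Choose a scale $B=B_a$ for which the sum of $W_G(v)$ over the band is at most $\Lambda/J$.

Let $K=\{v:\ell_G(v)\ge B^{-1/2}\}$. The root has load $1/(n+1)$, so it is not in $K$. Moreover,
$$\sum_{v\in K}(1+\deg_G(v))\le\Lambda\sqrt B.$$
Let $R$ consist of the vertices reachable in at most $q$ forward steps from an in-neighbor of $K$. Then $|R|\le\Lambda^2\sqrt B\le B$. Let $\pi$ give the slots of $R$ their true contents, so that $G^\pi=G$.

This patch is admissible. Condition (a) follows from the last display. Condition (b) holds because the tail of an edge in the index either owns a sampled slot or is an in-neighbor of $K$.

By regularity of $T_0$, passing from $G$ to $I_\pi(T_0)$ multiplies the weight of a surviving backward step by at most $2L$. It also divides $1+\deg(v)$ by at most $L$. Thus
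$$\ell_{I_\pi(T_0)}(v)\le(2L)^{q+1}\ell_G(v)\le B\,\ell_G(v).$$
Every $v\in Z_\pi$ therefore has $B^{-20q-1}\le\ell_G(v)<B^{-1/2}$, and so lies in the chosen band. By Lemma 4.1 with $\rho=1$, a run of $A$ on $G$ sees a vertex of $Z_\pi$ with probability at most $\kappa\Lambda/J=1/100$. Hence $g_\pi(\mathcal S)\ge2/3-1/100$, and the sum in Step 4 exceeds $1/2$. ◀

### 4.4 Strong connectivity (Proof of Theorem 1.6)

**Proof.** *Upper bound.* By Theorem 1.5, it suffices to give a constant-query bidirectional tester for every fixed $\varepsilon$. We adapt the tester of [1]. Suppose that $G$ has $s$ source and $s'$ sink strongly connected components. We claim that $2(s+s')$ edge changes make it strongly connected.

A strongly connected digraph on $h$ vertices has a strongly connected spanning subgraph with at most $2h-2$ edges. Since $d\ge2$, a sink component thus has either an empty slot or an edge whose removal preserves all reachability. With at most two changes, we can therefore add an edge from a sink component to any chosen vertex outside it, without losing any reachability.

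Fix a vertex $x$. While some sink component does not contain $x$, add an edge from it to $x$. Each such step lets one more of the original sinks reach $x$, so there are at most $s'$ steps. Afterwards every vertex reaches $x$, and the component of $x$ is the unique sink. While some original source is unreachable from $x$, add an edge to it from the component of $x$. There are at most $s$ such steps. This proves the claim.

An $\varepsilon$-far digraph therefore has more than $\varepsilon n/2$ sources or more than $\varepsilon n/2$ sinks. At least $\varepsilon n/4$ of these have at most $4/\varepsilon$ vertices. The tester samples $\lceil8/\varepsilon\rceil$ vertices and runs a forward search and a backward search from each. It stops a search once more than $4/\varepsilon$ vertices are found, and rejects if any search is exhausted earlier. It makes $O(1/\varepsilon^3)$ queries. For $n>4/\varepsilon$, it always accepts strongly connected inputs, and it rejects far inputs with probability at least $1-e^{-2}$.

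*Lower bound.* Apply Lemma 3.2 with
$$r=1,\qquad N=\Big\lfloor\frac{n-1}{1+2\mu}\Big\rfloor,\qquad M=n-1-N,\qquad k=\lceil2\log_2n\rceil,\qquad p=\frac{c_0}k.$$
The vertices are the balls and the bins. The first slots of the balls form a fixed directed cycle, and the second slot of each ball points to its bin. Every bin points to ball $1$, and the first bin also points to the spare bin.

Under $\mathcal D_1$ the digraph is strongly connected, because $U\ge1$. Under $\mathcal D_0$, with probability $1-o(1)$, at least $N/(2\mu)$ bins have in-degree zero. Each needs a new edge, so the digraph is $\Omega(1/d)$-far from strongly connected.

Only the second slots of the balls carry information. By symmetry, whichever unread ball the tester chooses, the answer is distributed as the bin of a uniformly random unread ball. So, with probability $1-o(1)$, a $p$-observation suffices to simulate $pM/2$ adaptive queries. By Lemma 3.2, a tester needs more than $pM/2=\Omega(n/\log n)$ queries. ◀

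## 5 Conclusion and open problems

The logarithmic saving known for multisets extends to all explorers of simple graphs. For $q$ between a constant and $c\log m$, simulating $q$ queries to small constant accuracy takes $\Theta(qm/\log m)$ random edges in the worst case. The same saving is the best general guarantee when a constant-query tester of digraphs of bounded out-degree loses the ability to sample incoming edges. We leave three questions open.

1. The constant in Theorem 1.5 grows rapidly with $q$. Do $O_d(qn/\log n)$ queries suffice?
2. Algorithm 1 enumerates all patches. When can this search be carried out in polynomial time?
3. For which natural graph parameters, beyond the number of connected components, is $m/\log m$ the true sample complexity, and what is the optimal dependence on the accuracy?

## References

[1] M. A. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 2002.

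[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. L. Canonne, S. Sen, and J. Q. Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. *ITCS*, 2025.

[4] B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 2005.

[5] R. Combes. An extension of McDiarmid's inequality. arXiv preprint, 2015.

[6] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 1994.

[7] A. Czumaj, H. Fichtenberger, P. Peng, and C. Sohler. Testable properties in general graphs and random order streaming. *RANDOM*, 2020.

[8] A. Czumaj, P. Peng, and C. Sohler. Relating two property testing models for bounded degree directed graphs. *STOC*, 2016.

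[9] A. Czumaj and C. Sohler. A characterization of graph properties testable for general planar graphs with one-sided error (it's all about forbidden subgraphs). *FOCS*, 2019.

[10] M. Dall'Agnol, T. Gur, and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. *SODA*, 2021.

[11] E. Fischer, O. Lachish, and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*, 2015.

[12] O. Goldreich. Introduction to testing graph properties. In *Property Testing*, Springer, 2010.

[13] F. Hellweg and C. Sohler. Property-testing in sparse directed graphs: 3-star-freeness and connectivity. arXiv:1312.0497. Preliminary version in *ESA*, 2012.

[14] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

[15] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

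[16] J. M. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 2020.

[17] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[18] P. Peng and Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. *ICALP*, 2023.

[19] P. Peng and J. Wu. Quantum property testing for bounded-degree directed graphs. arXiv:2604.07954, 2026.

[20] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[21] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[22] R. Špalek. A dual polynomial for OR. arXiv preprint, 2008.

[23] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *Journal of the ACM*, 2017.

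[24] Y. Wu and P. Yang. Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning*, 2018.
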